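\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{Clipped Feature Hashing for Optimal Norm Preservation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\noindent{\bf Keywords}: feature hashing, concentration inequalities, dimensionality reduction, lower bounds

\begin{abstract}
Feature hashing preserves the length of a unit vector only if its coordinates are small, and the threshold on their size is known up to constants. We show that this threshold can be exceeded, with the same hash functions and table size, by clipping $O(\log(1/\delta))$ buckets. With $72\epsilon^{-2}\log(1/\delta)$ buckets, coordinates may then be as large as $\sqrt{\epsilon/(6\log(1/\delta))}$. The plain sum of squares tolerates only $O(\sqrt{\epsilon}\log(e/\epsilon)/\log(1/\delta))$. Our tail exponent is optimal up to a constant among all sketches with one nonzero entry per column and all decoders. We also extend the guarantee to arbitrary sets, where clipping reduces the number of buckets exponentially.
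\end{abstract}

\section{Introduction}

A hashed learner sees a vector $x\in\RR^d$ only through a table $\phi(x)\in\RR^m$, in which every feature has been added with a random sign to one random bucket. It depends on the approximation
\begin{equation}\label{eq:plain}
\|\phi(x)\|_2^2\approx\|x\|_2^2 .
\end{equation}
Write $p=\log(1/\delta)$. The main theorem of \citet{W09} states that, for a unit vector, the error in \eqref{eq:plain} is below $\epsilon$ with probability $1-2\delta$, provided that
\begin{equation}\label{eq:W}
m\ge \frac{72p}{\epsilon^2}\qquad\text{and}\qquad \|x\|_\infty\le\frac{\epsilon}{18\sqrt{p\log(m/\delta)}}.
\end{equation}
The second condition was relaxed several times. Finally \citet{FKL18} proved that, for $Cp/\epsilon^2\le m<2/(\epsilon^2\delta)$, the largest admissible bound on $\|x\|_\infty$ is
\begin{equation}\label{eq:FKL}
\Theta\left(\sqrt\epsilon\,\min\left\{\frac{\log(\epsilon m/p)}{p},\ \sqrt{\frac{\log(\epsilon^2m/p)}{p}}\right\}\right).
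\end{equation}

The two terms have different causes. The second comes from many pairs of features that collide and cancel, and this destroys information. The first comes from one overloaded bucket, whose content is then squared. Such a bucket is visible in the table, so its effect can be limited when the table is read.

We show that doing so removes the first term altogether. The map $\phi$ stays as it is, and only the sum of squares in \eqref{eq:plain} is replaced. Some change of this kind is necessary, because \eqref{eq:FKL} is tight. For $m=\Theta(p/\epsilon^2)$ the admissible coordinates grow by a factor of order $\sqrt p/\log(e/\epsilon)$, whenever this exceeds one. Put differently, vectors with $\|x\|_\infty$ of order $\sqrt{\epsilon/p}$ need $(p/\epsilon)e^{\Omega(\sqrt p)}$ buckets according to \eqref{eq:FKL}, and only $O(p/\epsilon^2)$ buckets after clipping.

There are four contributions. 1.~Section~\ref{sec:hash} defines a clipped hash kernel and a scale-free counterpart, which is a norm on $\RR^m$. 2.~Section~\ref{sec:conc} proves that both are accurate under the second term of \eqref{eq:FKL} alone, with explicit constants. 3.~Section~\ref{sec:sets} gives a uniform bound over arbitrary sets in terms of their Gaussian width, which is false without clipping. 4.~Section~\ref{sec:opt} shows that no choice of hash functions, weights or decoder improves our tail exponent by more than a constant factor.

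\section{Hash Functions}\label{sec:hash}

Throughout, $h:\{1,\dots,d\}\to\{1,\dots,m\}$ and $\xi:\{1,\dots,d\}\to\{\pm1\}$ have independent uniform values, as in \citet{W09}. Logarithms are natural unless a base is shown, and $c,C$ denote positive absolute constants.

\begin{definition}
For $x\in\RR^d$ and a level $\lambda>0$, the hashed and the clipped feature maps are
\[
\phi_i(x)=\sum_{j:h(j)=i}\xi(j)x_j,\qquad \psi_i(x)=\max\{-\lambda,\min\{\lambda,\phi_i(x)\}\}.
\]
The clipped norm of $z\in\RR^m$ is
$\|z\|_{[\lambda]}=\max\{\inner uz:\|u\|_2\le1,\ \|u\|_\infty\le\lambda\}$.
\end{definition}

The map $\psi$ is meant for normalized data. It takes constant time per nonzero feature, keeps sparse vectors sparse, and defines the positive semi-definite kernel $\inner{\psi(x)}{\psi(x')}$. The clipped norm is meant for data of unknown scale, and it lets us keep the linear map $\phi$. It equals $\|z\|_2$ whenever $\|z\|_\infty\le\lambda\|z\|_2$.

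We analyze both by enclosing the clipped square between two smooth functions. Let
\[
H_\lambda(t)=t^2-(|t|-\lambda)_+^2,\qquad G_\lambda(t)=2H_{\lambda/2}(t)-H_\lambda(t).
\]
The first is the loss of \citet{H64}. The second equals $t^2$ for $|t|\le\lambda/2$, and $\lambda^2/2-(\lambda-|t|)_+^2$ otherwise. Hence
\begin{equation}\label{eq:sandwich}
G_\lambda(t)\le\min\{t^2,\lambda^2\}\le H_\lambda(t)\le t^2 .
\end{equation}

\begin{definition}
The map $\phi$ is $(\epsilon,\lambda)$-faithful on $x$ if
\[
\sum_iG_\lambda(\phi_i(x))>\|x\|_2^2-\epsilon\qquad\text{and}\qquad\sum_iH_\lambda(\phi_i(x))<\|x\|_2^2+\epsilon .
\]
\end{definition}

\section{Analysis}

We first record what faithfulness provides. The following lemma is deterministic, and is proved in Appendix~\ref{app:read}.

\begin{lemma}\label{lem:read}
Let $0<\epsilon\le1$ and let $\phi$ be $(\epsilon,\lambda)$-faithful on $x$. Then:
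\begin{enumerate}
\item $\big|\|\psi(x)\|_2^2-\|x\|_2^2\big|<\epsilon$, and in particular $\|\phi(x)\|_2^2>\|x\|_2^2-\epsilon$.
\item Fewer than $4\epsilon/\lambda^2$ buckets have $|\phi_i(x)|\ge\lambda$, and $\|\phi(x)-\psi(x)\|_1\le\epsilon/\lambda$.
\item If $\|x\|_2=1$, then $1-\epsilon<\|\phi(x)\|_{[\lambda]}<1+\epsilon/2$.
\end{enumerate}
\end{lemma}

\subsection{Concentration of Measure Bounds}\label{sec:conc}

Our main theorem has the same table size and failure probability as \eqref{eq:W}. Its proof, in Appendix~\ref{app:conc}, inserts the features one at a time. A single insertion can change the sum of squares by an amount proportional to the current content of a bucket. In contrast, it changes the sums of $G_\lambda$ and $H_\lambda$ by at most $2\lambda\|x\|_\infty$, so a martingale inequality of Poisson type applies.

\begin{theorem}\label{thm:main}
Let $0<\epsilon\le1$, $0<\delta<1$, $p=\log(1/\delta)$ and $m\ge72p/\epsilon^2$. Define $\nu>0$ and $\lambda$ by
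\begin{equation}\label{eq:nu}
\nu^2=\frac{\epsilon}{6p}\,\log_{5/2}\left(1+\frac{\epsilon^2m}{48p}\right)\ \ge\ \frac{\epsilon}{6p},\qquad\lambda=2\nu .
\end{equation}
If $\|x\|_2\le1$ and $\|x\|_\infty\le\nu$, then $\phi$ is $(\epsilon,\lambda)$-faithful on $x$ with probability at least $1-2\delta$. In particular,
\[
\Pr\Big[\big|\|\psi(x)\|_2^2-\|x\|_2^2\big|\ge\epsilon\Big]\le2\delta .
\]
More generally, for any $m,\nu$ with $\epsilon m\nu^2\ge12$, for $\lambda=2\nu$, and for any $x$ with $\|x\|_2\le1$ and $\|x\|_\infty\le\nu$, faithfulness fails with probability at most
\begin{equation}\label{eq:tail}
2\exp\left(-\frac{3\epsilon}{16\nu^2}\log\Big(1+\frac{\epsilon m\nu^2}{8}\Big)\right).
\end{equation}
\end{theorem}

With the parameters \eqref{eq:nu}, Lemma~\ref{lem:read} shows that on the same event $\psi(x)$ and $\phi(x)$ differ in fewer than $6p$ buckets. It also shows that the lower half of \eqref{eq:plain} holds without clipping. The next corollary, proved in Appendix~\ref{app:inner}, covers the kernel.

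\begin{corollary}\label{cor:inner}
With the parameters \eqref{eq:nu}, let $x,x'$ have Euclidean norm at most $1$ and entries of magnitude at most $\nu$. Then
\[
\Pr\big[|\inner{\psi(x)}{\psi(x')}-\inner x{x'}|>6\epsilon\big]\le8\delta .
\]
\end{corollary}

Distances are preserved at all scales at once.

\begin{corollary}\label{cor:dist}
With the parameters \eqref{eq:nu}, let $X$ be a set of $n$ vectors such that $\|x-x'\|_\infty\le\nu\|x-x'\|_2$ for all $x,x'\in X$. With probability at least $1-n^2\delta$, all pairs satisfy
\[
(1-\epsilon)\|x-x'\|_2\le\|\phi(x)-\phi(x')\|_{[\lambda]}\le(1+\epsilon)\|x-x'\|_2 .
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} and part 3 of Lemma~\ref{lem:read} to the $\binom n2$ normalized differences, and use the linearity of $\phi$.
\end{proof}

The constant $72$ can be lowered to nearly $4$, which is the constant of the best dense projections \citep{BGK18}. This costs only a constant factor in $\|x\|_\infty$. The proof is in Appendix~\ref{app:conc}.

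\begin{proposition}\label{prop:four}
For every $\gamma>0$ there is $\alpha>0$ with the following property. Suppose that $\epsilon\le\alpha$, $m\ge(4+\gamma)p/\epsilon^2$, $\|x\|_2\le1$ and $\|x\|_\infty\le\alpha\sqrt{\epsilon/p}$. Then, for $\lambda=2\sqrt{\epsilon/(\alpha p)}$, the map $\phi$ is $(\epsilon,\lambda)$-faithful on $x$ with probability at least $1-2\delta$.
\end{proposition}

\subsection{Multiple Hashing}

To handle large coordinates, \citet{W09} hash the replicated vector $x^{(s)}=s^{-1/2}(x,\dots,x)$, made of $s$ copies. \citet{KN14} showed that for the sum of squares, with $m=\Theta(p/\epsilon^2)$, this construction needs $s=\Omega(\epsilon^{-1}p^2/\log^2(1/\epsilon))$. They reached $s=O(p/\epsilon)$ by changing the construction. In the clipped norm, plain replication already achieves this sparsity.

\begin{corollary}
With the parameters \eqref{eq:nu}, let $s\ge\nu^{-2}$; for example, $s=\lceil6p/\epsilon\rceil$. For every $x\in\RR^d$, with probability at least $1-2\delta$,
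\[
(1-\epsilon)\|x\|_2\le\|\phi(x^{(s)})\|_{[\lambda]}\le(1+\epsilon)\|x\|_2 .
\]
\end{corollary}
\begin{proof}
We have $\|x^{(s)}\|_2=\|x\|_2$ and $\|x^{(s)}\|_\infty\le\nu\|x\|_2$. Normalize, and apply Theorem~\ref{thm:main} and Lemma~\ref{lem:read}.
\end{proof}

\subsection{Arbitrary Sets}\label{sec:sets}

For $T\subset\RR^d$ let $w(T)=\Eb\sup_{x\in T}|\inner gx|$, where $g$ is a standard Gaussian vector. A Gaussian matrix with $O(w(T)^2/\epsilon^2)$ rows preserves all lengths in a set $T$ of unit vectors \citep{G88}. No bound on the coordinates makes this true for \eqref{eq:plain}.

\begin{lemma}\label{lem:bad}
For every $m$ and every $\nu>0$ there is a set $T$ of unit vectors, with entries of magnitude at most $\nu$ and $w(T)\le1+\sqrt{8\log(2em)}$, such that $\max_{x\in T}\|\phi(x)\|_2\ge2$ for every $h$ and $\xi$.
\end{lemma}
\begin{proof}
Take an integer $n\ge\max\{4,2/\nu\}$. Let $U$ consist of the vectors in $\RR^{nm}$ with exactly $n$ nonzero entries, each equal to $\pm2/n$. This set is symmetric and $|U|\le(2em)^n$, so
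\[
w(U)\le\frac2{\sqrt n}\sqrt{2\log|U|}\le\sqrt{8\log(2em)}.
\]
On further coordinates fix $x_0$ with $\|x_0\|_2^2=1-4/n$ and $\|x_0\|_\infty\le\nu$, and put $T=U\times\{x_0\}$. Some bucket receives at least $n$ of the first $nm$ coordinates. Choose an element of $U$ supported on $n$ of them, with signs such that all its contributions agree with that of $x_0$. This bucket then has magnitude at least $2$.
\end{proof}

Thus the sum of squares can require $e^{\Omega(w(T)^2)}$ buckets. Clipping restores the Gaussian dimension up to a factor $O(\log(e/\epsilon))$, with no dependence on $d$. The proof is in Appendix~\ref{app:sets}.

\begin{theorem}\label{thm:sets}
There is an absolute constant $c_0>0$ such that the following holds. Let $0<\epsilon\le1$, $p=\log(1/\delta)\ge1$, and let $T$ be a subset of the Euclidean unit ball. Put $\omega=w(T)+\sqrt p$, $L=\log(80/\epsilon)$ and $\lambda=c_0\epsilon/\omega$. If
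\[
m\ge\frac{64L\,\omega^2}{c_0^2\epsilon^2}\qquad\text{and}\qquad\sup_{x\in T}\|x\|_\infty\le\frac{c_0\epsilon}{6L\,\omega},
\]
then with probability at least $1-2\delta$ the map $\phi$ is $(\epsilon,\lambda)$-faithful on all $x\in T$ simultaneously.
\end{theorem}

\subsection{Optimality}\label{sec:opt}

A \emph{one-bucket scheme} is a random pair $(A,f)$, with an arbitrary joint distribution, where $A\in\RR^{m\times d}$ has at most one nonzero entry in each column and $f:\RR^m\to\RR$ is measurable. In particular, the decoder $f$ may depend on $A$. The scheme \emph{fails} on $x$ if $|f(Ax)-\|x\|_2^2|>\epsilon\|x\|_2^2$. The best achievable failure probability is
\[
\delta^*(m,\epsilon,\nu)=\sup_d\ \inf_{(A,f)}\ \sup_{x:\,\|x\|_\infty\le\nu\|x\|_2}\Pr[(A,f)\text{ fails on }x].
\]

\begin{theorem}\label{thm:opt}
For all $m\ge1$ and $0<\nu^2\le\epsilon\le1/16$,
\[
\tfrac18e^{-CR}\le\delta^*(m,\epsilon,\nu)\le2e^{-cR},\qquad\text{where}\quad R=\frac{\epsilon}{\nu^2}\log(1+\epsilon m\nu^2).
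\]
The upper bound is attained by $A=\phi$ and $f=\|\cdot\|_{[\lambda]}^2$ for a suitable $\lambda$.
\end{theorem}

The proof is in Appendix~\ref{app:opt}. If the value of $\nu^2$ in \eqref{eq:nu} is multiplied by $a\ge1$, then $R=O(p\log(ea)/a)$. For a large constant $a$ and small $\delta$, the lower bound then exceeds $2\delta$. So \eqref{eq:nu} is optimal up to a constant factor, as long as $a\nu^2\le\epsilon\le1/16$. For $\nu^2>\epsilon$, monotonicity in $\nu$ shows that the failure probability of every scheme is at least an inverse polynomial in $2+\epsilon^2m$, and Chebyshev's inequality already gives $2/(\epsilon^2m)$.

\section{Applications}

\paragraph{Short Documents}
Consider $n$ documents, each represented by the normalized indicator vector of its words. Take $\delta=n^{-3}$ and a small constant $\epsilon$. By Corollary~\ref{cor:inner}, the clipped kernel with $O(\log n)$ buckets approximates every entry of the kernel matrix once each document has $C\log n$ words. With the same number of buckets, \eqref{eq:FKL} asks for order $\log^2n$ words.

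\paragraph{Personalization}
In multitask learning the features are pairs (token, task), and the weights of all tasks form one long vector $w$. Let $x$ be an instance, placed in the block of its own task. After scaling $w$ and $x$ to meet the hypotheses of Corollary~\ref{cor:inner}, the prediction $\inner{\psi(w)}{\psi(x)}$ is within $6\epsilon$ of $\inner wx$ with probability $1-8\delta$. This one bound covers both the distortion within a task and the interference between tasks.

\paragraph{Existing Sketches}
Clipping happens when the table is read, so the results apply to tables that were built earlier, merged, or updated with deletions. One can also simply discard the $\lfloor\epsilon/\nu^2\rfloor\le6p$ buckets of largest magnitude and sum the squares of the rest. For a unit vector, Lemma~\ref{lem:read} shows that this removes every clipped bucket and at most $4\epsilon$ of $\|\psi(x)\|_2^2$. The rule is homogeneous. Hence, whenever $\|x\|_\infty\le\nu\|x\|_2$, its output lies between $(1-5\epsilon)\|x\|_2^2$ and $(1+\epsilon)\|x\|_2^2$ with probability $1-2\delta$.

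\section{Related Work}

{\bfseries\citet{FKL18}} is the closest work. Their bound \eqref{eq:FKL} improves those of \citet{W09}, \citet{DKS10} and \citet{DKT17}. {\bfseries\citet{J19}} extends it to several nonzero entries per column, and {\bfseries\citet{S22}} gives bounds in terms of an entropy of the input. All of these concern the Euclidean norm of the table.

{\bfseries\citet{HT23}} analyze sparse projections by splitting the error into nearly independent collisions and the contribution of the heaviest bucket. Our description of the two terms in \eqref{eq:FKL} follows this picture and the hard instances of \citet{KN14} and \citet{FKL18}.

{\bfseries\citet{AC09}} observed that a different target norm can permit sparser projections; see also \citet{M08}. They embed into $\ell_1$ with independent sparse Gaussian entries. With one nonzero entry per column on average, their parameters correspond to $\|x\|_\infty$ of order $\epsilon^{3/2}/\sqrt p$. This has the same dependence on $p$ as Theorem~\ref{thm:main}, and is smaller by a factor $\epsilon$.

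{\bfseries\citet{CCF04}} introduced the map $\phi$ as one row of CountSketch. There, high confidence comes from a median over order $p$ tables, so each feature is hashed order $p$ times. Limiting the influence of large values is the classical idea of {\bfseries\citet{H64}}. The clipped norm is, up to scaling, the $K$-functional between $\ell_1$ and $\ell_2$, which \citet{MS90} used to describe Rademacher sums.

{\bfseries\citet{BDN15}} treat sparse projections on general sets in the Euclidean norm, using a complexity parameter other than the Gaussian width. Lemma~\ref{lem:bad} shows that the width would not suffice there. Lower bounds of order $p/\epsilon^2$ on the dimension are due to {\bfseries\citet{JW13}} and \citet{KMN11}. The case $\epsilon m\nu^2<12$ of Theorem~\ref{thm:opt} is a routine version of these, included for completeness.

\section{Conclusion}

Of the two known obstacles to norm preservation by feature hashing, one disappears when a few buckets are clipped, and the other binds every scheme that sends each feature to one bucket. This determines the optimal tail exponent up to a constant factor. Clipping also yields a uniform guarantee over arbitrary sets. We have assumed fully random hash functions, and we have not determined whether the factors $L$ in Theorem~\ref{thm:sets} are needed.

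\appendix

\section{Clipped Kernel and Clipped Norm}\label{app:read}

\begin{proof}[Proof of Lemma~\ref{lem:read}]
Part 1 follows from \eqref{eq:sandwich}.

For part 2, the function $H_\lambda-G_\lambda$ is nonnegative, and its sum over the buckets is less than $2\epsilon$. For $|t|\ge\lambda$ it equals $2\lambda(|t|-\lambda)+\lambda^2/2$. Both claims follow.

For part 3, let $z=\phi(x)$ and $\bar z=\psi(x)$. We have $H_\lambda(t)=\max_{|u|\le\lambda}(2ut-u^2)$. So every $u$ with $\|u\|_2\le1$ and $\|u\|_\infty\le\lambda$ satisfies
\[
2\inner uz\le\sum_iH_\lambda(z_i)+1<2+\epsilon .
\]
Conversely, take $u=\bar z/\max\{1,\|\bar z\|_2\}$. Since $\inner{\bar z}z\ge\|\bar z\|_2^2$, we get $\inner uz\ge\min\{\|\bar z\|_2^2,\|\bar z\|_2\}>1-\epsilon$.
\end{proof}

\section{Concentration of Measure}\label{app:conc}

We use the martingale form of Bennett's inequality \citep{F75}. Since we allow a drift, we include the argument. For $t,b,V>0$ put
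\[
B(t,b,V)=\exp\left(-\frac{3t}{4b}\log\Big(1+\frac{2bt}{3V}\Big)\right).
\]
This is decreasing in $t$ and increasing in $V$.

\begin{lemma}\label{lem:freedman}
Let $X_1,\dots,X_d$ be bounded and adapted to a filtration, and let $\Eb_j$ denote expectation given the past before step $j$. Suppose that $X_j\le b$, $\sum_j\Eb_jX_j\le a$ and $\sum_j\Eb_jX_j^2\le V$ almost surely. Then $\Pr[\sum_jX_j\ge a+t]\le B(t,b,V)$.
\end{lemma}
\begin{proof}
For $\theta>0$ let $\kappa=(e^{\theta b}-1-\theta b)/b^2$. The function $(e^u-1-u)/u^2$ is increasing, so $e^{\theta X_j}\le1+\theta X_j+\kappa X_j^2$. Therefore the partial products of $\exp(\theta X_j-\theta\Eb_jX_j-\kappa\Eb_jX_j^2)$ form a supermartingale, and the probability is at most $e^{-\theta t+\kappa V}$. For $\theta=b^{-1}\log(1+bt/V)$ this equals $\exp(-Vb^{-2}\beta(bt/V))$, where $\beta(u)=(1+u)\log(1+u)-u$.

It remains to see that $\beta(u)\ge\frac{3u}4\log(1+\frac{2u}3)$ for $u\ge0$. Both sides and their first derivatives vanish at $0$, and their second derivatives satisfy $\frac1{1+u}\ge\frac{1+u/3}{(1+2u/3)^2}$.
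\end{proof}

\begin{lemma}\label{lem:core}
Let $0<\epsilon\le1$, $\|x\|_2\le1$ and $\|x\|_\infty\le\nu\le\mu$. Put $V=(2+4\epsilon)/m$ and suppose that $t=\epsilon-3/(m\mu^2)>0$. The probability that $\phi$ is not $(\epsilon,2\mu)$-faithful on $x$ is at most
\[
B(\epsilon,4\mu\nu,V)+B\big(t,3\mu\nu,(1+\nu^2/\mu^2)V\big).
\]
\end{lemma}
\begin{proof}
Write $H=H_{2\mu}$ and $G=G_{2\mu}$. Both are even and have $2$-Lipschitz derivatives. Moreover $|H'|\le4\mu$ and $|G'|\le2\mu$.

\emph{One insertion.} For $g\in\{G,H\}$, $y\in\RR$, $|v|\le\nu$ and $\sigma=\pm1$, Taylor's formula gives
\begin{equation}\label{eq:step}
g(y+\sigma v)-g(y)=v^2+\sigma\,o_g(y,v)-r_g(y,v),
\end{equation}
where
\[
o_g(y,v)=\frac{g(y+v)-g(y-v)}2,\qquad
r_g(y,v)=\frac12\int_{-|v|}^{|v|}(|v|-|s|)\big(2-g''(y+s)\big)\,ds\ \ge0 .
\]
Since $g'$ is odd, $o_g(y,v)=\frac12\int_0^v(g'(s+y)-g'(s-y))\,ds$, and so $|o_g|\le2|v||y|$. Also $|o_g|\le|v|\sup|g'|$. By \eqref{eq:sandwich}, for both choices of $g$,
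\begin{equation}\label{eq:odd}
o_g(y,v)^2\le4v^2\min\{y^2,4\mu^2\}\le4v^2H(y),\qquad|o_g(y,v)|\le4\mu\nu .
\end{equation}

Next, $2-G''$ vanishes on $(-\mu,\mu)$ and is at most $4$ elsewhere. Hence $r_G\le2v^2$ for all $y$. If $|y|\le\mu$, then, as $|v|\le\mu$, the point $y+s$ can leave $[-\mu,\mu]$ on one side only. In that case
\[
r_G(y,v)\le(|v|+|y|-\mu)_+^2\le v^2y^2/\mu^2 ,
\]
where the last step uses $(\mu-|v|)(\mu-|y|)\ge0$. Thus $r_G\le2v^2\min\{y^2,\mu^2\}/\mu^2$ for all $y$, which gives
\begin{equation}\label{eq:even}
r_G(y,v)\le\frac2{\mu^2}\,v^2H(y),\qquad r_G(y,v)^2\le\frac{4\nu^2}{\mu^2}\,v^2H(y).
\end{equation}

\emph{A stopping time.} Reveal $(h(j),\xi(j))$ for $j=1,\dots,d$ in order. Let $z^j=\phi(x_1,\dots,x_j,0,\dots,0)$ and $s_j=x_1^2+\dots+x_j^2$. Let $y_j=z^{j-1}_{h(j)}$ be the content of the bucket that feature $j$ joins. Put
\[
M_j=\sum_{k\le j}\xi(k)\,o_H(y_k,x_k).
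\]
Summing \eqref{eq:step} and using $r_H\ge0$ gives
\begin{equation}\label{eq:dom}
\sum_iH(z^j_i)\le s_j+M_j .
\end{equation}
Let $\tau$ be the first $j$ with $M_j\ge\epsilon$, and $\tau=\infty$ if there is none. The event $\{j\le\tau\}$ is determined before step $j$. On this event, since $h(j)$ is uniform,
\[
\Eb_jH(y_j)=\frac1m\sum_iH(z_i^{j-1})\le\frac{s_{j-1}+\epsilon}m .
\]
We have $\sum_jx_j^2s_{j-1}\le1/2$, and therefore
\begin{equation}\label{eq:budget}
\sum_{j\le\min\{\tau,d\}}x_j^2\,\Eb_jH(y_j)\le\frac{1/2+\epsilon}m=\frac V4 .
\end{equation}

\emph{Upper tail.} The variables $\xi(j)o_H(y_j,x_j)\mathbf 1\{j\le\tau\}$ have conditional mean zero and are at most $4\mu\nu$. By \eqref{eq:odd} and \eqref{eq:budget}, their conditional second moments sum to at most $V$. Lemma~\ref{lem:freedman} gives $\Pr[\tau<\infty]\le B(\epsilon,4\mu\nu,V)$. If $\tau=\infty$, then \eqref{eq:dom} gives $\sum_iH(\phi_i(x))<\|x\|_2^2+\epsilon$.

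\emph{Lower tail.} Let
\[
X_j=\big(x_j^2-G(y_j+\xi(j)x_j)+G(y_j)\big)\mathbf 1\{j\le\tau\}
=\big(r_G(y_j,x_j)-\xi(j)o_G(y_j,x_j)\big)\mathbf 1\{j\le\tau\}.
\]
The first expression shows that $X_j\le\nu^2+2\mu\nu\le3\mu\nu$. In the second, $\xi(j)$ is independent of $y_j$ and of the past. So \eqref{eq:odd}, \eqref{eq:even} and \eqref{eq:budget} give
\[
\sum_j\Eb_jX_j\le\frac V{2\mu^2}\le\frac3{m\mu^2},\qquad\sum_j\Eb_jX_j^2\le\Big(1+\frac{\nu^2}{\mu^2}\Big)V .
\]
By Lemma~\ref{lem:freedman}, $\Pr[\sum_jX_j\ge\epsilon]$ is at most the second term of the claim. If $\tau=\infty$, then $\sum_jX_j=\|x\|_2^2-\sum_iG(\phi_i(x))$. A union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K=\epsilon m\nu^2\ge12$, and apply Lemma~\ref{lem:core} with $\mu=\nu$. Then $V\le6/m$ and $t\ge3\epsilon/4$. The failure probability is therefore at most
\[
B\Big(\epsilon,4\nu^2,\frac6m\Big)+B\Big(\frac{3\epsilon}4,3\nu^2,\frac{12}m\Big)
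=\Big(1+\frac{4K}9\Big)^{-3\epsilon/(16\nu^2)}+\Big(1+\frac K8\Big)^{-3\epsilon/(16\nu^2)} .
\]
This proves \eqref{eq:tail}. Now let $\nu$ be given by \eqref{eq:nu}, and write $\nu^2=\epsilon\Lambda/(6p)$, where $\Lambda\ge1$. Then $K\ge\epsilon^2m/(6p)\ge12$, and $\log(1+K/8)\ge\Lambda\log(5/2)$. So the exponent in \eqref{eq:tail} has magnitude at least $\frac98p\log(5/2)>p$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:four}]
For $\alpha\le1$, apply Lemma~\ref{lem:core} with $\nu=\alpha\sqrt{\epsilon/p}$ and $\mu=\sqrt{\epsilon/(\alpha p)}$. Each of its two terms is at most $B(t_0,b,V_0)$, where
\[
t_0=(1-\alpha)\epsilon,\qquad b\le\frac{4\sqrt\alpha\,\epsilon}p,\qquad V_0=\frac{(1+\alpha^3)(2+4\alpha)\epsilon^2}{(4+\gamma)p}.
\]
As $\alpha\to0$ we have $bt_0/V_0\to0$, uniformly in $\epsilon$ and $p$. Hence
\[
-\log B(t_0,b,V_0)=(1-o(1))\frac{t_0^2}{2V_0}=(1-o(1))\Big(1+\frac\gamma4\Big)p ,
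\]
which is at least $p$ when $\alpha$ is small enough.
\end{proof}

\section{Inner Product}\label{app:inner}

\begin{proof}[Proof of Corollary~\ref{cor:inner}]
Let $x^\pm=(x\pm x')/2$. Theorem~\ref{thm:main} applies to $x,x',x^+$ and $x^-$, so $\phi$ is faithful on all four with probability at least $1-8\delta$. Let $u^\pm=(\psi(x)\pm\psi(x'))/2$. The entries of $u^\pm$ lie in $[-\lambda,\lambda]$, so $\|u^\pm\|_2^2=\sum_iH_\lambda(u_i^\pm)$. Part 2 of Lemma~\ref{lem:read} gives $\|u^\pm-\phi(x^\pm)\|_1\le\epsilon/\lambda$. Since $H_\lambda$ is $2\lambda$-Lipschitz,
\[
\big|\|u^\pm\|_2^2-\|x^\pm\|_2^2\big|\le2\epsilon+\Big|\sum_iH_\lambda(\phi_i(x^\pm))-\|x^\pm\|_2^2\Big|\le3\epsilon .
\]
Finally, $\inner{\psi(x)}{\psi(x')}=\|u^+\|_2^2-\|u^-\|_2^2$ and $\inner x{x'}=\|x^+\|_2^2-\|x^-\|_2^2$.
\end{proof}

\section{Arbitrary Sets}\label{app:sets}

We need three standard results. For the first two, and for the basic properties of the sub-Gaussian norm $\|\cdot\|_{\rm sg}$, see \citet[Chapters 2, 7 and 8]{V18}.

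\emph{Talagrand's comparison inequality.} Let $T$ lie in the unit ball. Suppose that a centered process on $T\cup\{0\}$ has $Z_0=0$ and $\|Z_x-Z_y\|_{\rm sg}\le K\|x-y\|_2$. Then, for $u\ge0$, we have $\sup_T|Z_x|\le CK(w(T)+u)$ with probability at least $1-2e^{-u^2}$.

\emph{Sudakov's inequality.} For every $\rho>0$, the set $T$ has a $\rho$-net $N\subset T$ with $\log|N|\le Cw(T)^2/\rho^2$.

\emph{Negative association} \citep{DR98}. If balls with nonnegative weights are thrown independently into bins, the loads $Y_i$ satisfy $\Eb\prod_if(Y_i)\le\prod_i\Eb f(Y_i)$ for every nonnegative nondecreasing $f$.

\begin{proof}[Proof of Theorem~\ref{thm:sets}]
Put $\eta=\epsilon/20$ and $\nu=\lambda/(6L)$. Then $e^{-L}=\eta/4$, $m\ge64L/\lambda^2$, and $\|x\|_\infty\le\nu$ on $T$. For $\mu\in\{\lambda/2,\lambda\}$ let $F_\mu(x)=\sum_iH_\mu(\phi_i(x))$.

\emph{The signs.} Fix $h$, and let $Z_x=F_\mu(x)-\Eb_\xi F_\mu(x)$ and $v_i(x)=\sum_{j:h(j)=i}x_j^2$. The variables $H_\mu(\phi_i(x))-H_\mu(\phi_i(y))$ are independent over $i$. The $i$-th is at most $2\lambda|\phi_i(x-y)|$ in magnitude, so by Hoeffding's inequality its sub-Gaussian norm is at most $C\lambda\sqrt{v_i(x-y)}$. Centering and summing gives $\|Z_x-Z_y\|_{\rm sg}\le C\lambda\|x-y\|_2$. Apply Talagrand's inequality with $u^2=p+\log4$, once for each $\mu$. If $c_0$ is small enough, then with probability at least $1-\delta$,
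\begin{equation}\label{eq:signs}
\sup_{x\in T}|F_\mu(x)-\Eb_\xi F_\mu(x)|\le C\lambda\omega\le\eta\qquad\text{for both values of }\mu .
\end{equation}

\emph{The conditional mean at one point.} For every $h$ we have $\Eb_\xi\|\phi(x)\|_2^2=\|x\|_2^2$. Hence $\Eb_\xi F_\lambda(x)\le\|x\|_2^2$, and
\[
\Eb_\xi F_{\lambda/2}(x)=\|x\|_2^2-D(x)^2,\qquad\text{where}\quad D(x)^2=\Eb_\xi\sum_i(|\phi_i(x)|-\lambda/2)_+^2 .
\]
Fix $x\in T$ and write $v_i=v_i(x)$. Bucket $i$ contributes at most $v_i$ to $D(x)^2$. By Hoeffding's inequality it also contributes at most
\[
\int_0^\infty4s\,e^{-(\lambda/2+s)^2/(2v_i)}\,ds\le4v_ie^{-\lambda^2/(8v_i)} .
\]
Let $\theta=\lambda^2/(8L)$. Use the second bound if $v_i\le\theta$, and the first otherwise. This gives
\begin{equation}\label{eq:D}
D(x)^2\le\eta+2\sum_i(v_i-\theta/2)_+ .
\end{equation}
Put $Y_i=v_i/\nu^2$, $a=\theta/(2\nu^2)$ and $\kappa=1/(m\nu^2)$. The value of $\nu$ gives $a\ge2L$, and the bound on $m$ gives $a\ge4\kappa$. Since $x_j^2\le\nu^2$,
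\[
\Eb_he^{Y_i}=\prod_j\Big(1+\frac{e^{x_j^2/\nu^2}-1}m\Big)\le e^{2\kappa}.
\]
For $Y\ge0$ we have $e^{(Y-a)_+}\le1+e^{-a}(e^Y-1)$. Therefore
\[
\Eb_he^{(Y_i-a)_+}\le1+2\kappa e^{2\kappa-a}\le1+2\kappa e^{-L}=1+\kappa\eta/2 .
\]
By negative association, $\Eb_h\exp\sum_i(Y_i-a)_+\le e^{\eta/(2\nu^2)}$. Markov's inequality and \eqref{eq:D} now show that $D(x)^2\le3\eta$, except with probability $e^{-\eta/(2\nu^2)}$.

\emph{The conditional mean on $T$.} Take a $\sqrt\eta$-net $N\subset T$ with $\log|N|\le Cw(T)^2/\eta$. For small $c_0$,
\[
\frac\eta{2\nu^2}\ge\frac{18\eta}{\lambda^2}=\frac{0.9\,\omega^2}{c_0^2\epsilon}\ge\log|N|+p .
\]
So $D^2\le3\eta$ on all of $N$ with probability at least $1-\delta$. Now $D(x)$ is the root mean square distance from $\phi(x)$ to the cube $[-\lambda/2,\lambda/2]^m$. Thus
\[
|D(x)-D(y)|\le\big(\Eb_\xi\|\phi(x-y)\|_2^2\big)^{1/2}=\|x-y\|_2 ,
\]
and $D^2\le(\sqrt3+1)^2\eta\le8\eta$ on $T$.

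Together with \eqref{eq:signs}, this gives $F_\lambda(x)\le\|x\|_2^2+\eta$ and $F_{\lambda/2}(x)\ge\|x\|_2^2-9\eta$ for all $x\in T$. Hence $\sum_iG_\lambda(\phi_i(x))=2F_{\lambda/2}(x)-F_\lambda(x)\ge\|x\|_2^2-19\eta$. Since $19\eta<\epsilon$, the map is faithful on $T$.
\end{proof}

\section{Optimality}\label{app:opt}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
\emph{Upper bound.} Apply \eqref{eq:tail} with accuracy $\epsilon/2$ and with $\max\{\nu^2,24/(\epsilon m)\}$ in place of $\nu^2$. By homogeneity and part 3 of Lemma~\ref{lem:read}, faithfulness on $x/\|x\|_2$ implies success on $x$. If the maximum is $\nu^2$, the exponent is at least $cR$. Otherwise it is at least $c\epsilon^2m\ge cR$.

\emph{Lower bound when $K=\epsilon m\nu^2\ge12$.} Let
\[
k=\lceil\nu^{-2}\rceil,\qquad d=k+3m,\qquad q=\frac k{6m},\qquad t=\lfloor16\epsilon k\rfloor+1 .
\]
Then $k\le2/\nu^2\le\epsilon m/6$ and $\epsilon k\ge1$. Hence $t\le17\epsilon k\le34\epsilon/\nu^2$ and $t\le m$.

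Draw $x$ as follows. Its first $k$ coordinates equal $1$. Each of the other $3m$ coordinates is independently \emph{active} with probability $q$. Active coordinates are independent and uniform on $[-1,1]$, and the others are zero. Every such $x$ has $\|x\|_\infty=1\le\nu\|x\|_2$. By averaging, it suffices to bound from below the failure probability of each fixed pair $(A,f)$ on this random input.

Assign each of the last $3m$ columns of $A$ to the row of its nonzero entry, and assign zero columns to the first row. Pair up the columns within each row. At most $m$ columns are left over, so we can fix $m$ disjoint pairs. Each pair supports a unit vector in the kernel of $A$.

Call the active set \emph{good} if exactly $t$ of these $m$ pairs are fully active and at most $k$ further coordinates are active. Given which pairs are fully active, each further coordinate is active with probability at most $q$. The expected number of active ones is thus at most $k/2$. By Markov's inequality,
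\[
\Pr[\text{good}]\ge\frac12\binom mtq^{2t}(1-q^2)^m\ge\frac12\Big(\frac{mq^2}t\Big)^te^{-2mq^2}\ge\frac12\Big(\frac1{612\,eK}\Big)^t .
\]
The last step uses $mq^2=k^2/(36m)$, $t\le17\epsilon k$ and $2mq^2\le t$.

Fix a good active set, so that the active coordinates are uniform on a cube. Let $E$ be the part of the cube in which each of the $t$ pairs lies in the disc of radius $1/8$ about the origin. It has probability $(\pi/256)^t$. Let $u$ be the sum of the unit kernel vectors of these $t$ pairs. The translate $E+\frac34u$ lies in the cube and is disjoint from $E$. For $x\in E$ and $x'=x+\frac34u$ we have $Ax=Ax'$ and
\[
\|x'\|_2^2-\|x\|_2^2\ge t\Big(\frac{25}{64}-\frac1{64}\Big)=\frac{3t}8 .
\]
Both squared norms are at most $2k+t$. If $f$ succeeded on both vectors, their difference would be at most $2\epsilon(2k+t)<t/4+t/8$, a contradiction. So $f$ fails on $x$ or on $x'$. Since translation preserves volume, the conditional failure probability is at least $(\pi/256)^t$. Altogether,
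\[
\delta^*\ge\frac12\Big(\frac\pi{256\cdot612\,eK}\Big)^t\ge K^{-Ct}\ge e^{-34CR}.
\]

\emph{Lower bound when $K<12$.} Here $R=\epsilon^2m\log(1+K)/K\ge\epsilon^2m/5$. Let $x\sim N(0,\sigma^2I_d)$, where $\sigma^2$ is uniform on $\{1,1+4\epsilon\}$. For fixed $A$, the vector $Ax$ is a function of at most $m$ independent $N(0,\sigma^2)$ variables. The Kullback--Leibler divergence between its two possible laws is therefore at most
\[
\frac m2\big(4\epsilon-\log(1+4\epsilon)\big)\le4\epsilon^2m .
\]
By the inequality of \citet{BH79}, every test between two equally likely laws with divergence $\Delta$ errs with probability at least $\frac14e^{-\Delta}$.

As $d\to\infty$, we have $\|x\|_2^2/d\to\sigma^2$ and $\|x\|_\infty/\|x\|_2\to0$ in probability. Also $1+\epsilon<1+2\epsilon<(1-\epsilon)(1+4\epsilon)$. So, outside an event whose probability tends to zero and which does not depend on the scheme, $x$ is admissible and comparing a successful estimate with $(1+2\epsilon)d$ identifies $\sigma^2$. Taking $d$ large gives $\delta^*\ge\frac18e^{-4\epsilon^2m}\ge\frac18e^{-20R}$.
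\end{proof}

\end{document}
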